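\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FE}{\textup{FE}}
\newcommand{\HS}{\textup{HS}}
\newcommand{\GP}{\textup{GP}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sv}{\mathfrak{s}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}

\begin{frontmatter}

\title{Sharp error estimates for a statistical finite element method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The statistical finite element method (statFEM) estimates the solution of an elliptic equation from $n$ point measurements, using a Gaussian process prior of Sobolev order $k$ for the source term and $n_\FE$ basis functions.
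Karvonen, Cirak and Girolami bounded the $L^2$-error of its posterior mean in dimension $d$ by $n^{-1/2+d/(4k)} + n^{3/2}\delta$, where $\delta$ is the uniform error in the prior mean and covariance.
We prove that the exact worst-case order, given only such a uniform bound, is $n^{-1/2+d/(4k+8)} + n^{1/2}\delta$.
For Galerkin approximations on quasi-uniform meshes we then show that the discretisation error is not amplified by any factor that grows with $n$.
For linear elements and $d \leq 3$ the worst-case error is of exact order $n^{-1/2+d/(4k+8)} + n_\FE^{-2/d}$, whatever the relation between $n$ and $n_\FE$.
The main tool is a sampling inequality for the discretised prior that has the full order $k+2$ regardless of the mesh size.
The results extend to misspecified smoothness, recovery of the source term and noiseless data.
In the noiseless case a small nugget is needed only when $n$ and $n_\FE$ are comparable, and without it the posterior mean can diverge exponentially.
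\end{abstract}

\end{frontmatter}

\section{Introduction}

A finite element model of a physical system is rarely supplied with the correct inputs, and measurements from the system can be used to correct it.
The statistical finite element method (statFEM) of Girolami et al.~\cite{Girolami2021} does this by Bayesian inference.
Its accuracy is limited by two resources, the number of sensors and the number of finite element basis functions.
A user needs to know how these interact, and in particular whether the mesh has to be refined merely because more data have been collected.

The mathematical problem is as follows.
An unknown system response $u_t$ solves the elliptic equation $\cL u_t = f_t$ on a bounded domain $\Omega \subset \R^d$ and vanishes on the boundary.
It is observed with noise at $n$ points.
A Gaussian process (GP) prior for the source term $f_t$ induces a GP prior for $u_t$.
The mean and covariance of the latter are approximated with $n_\FE$ basis functions, and conditioning on the data gives a posterior mean $\widetilde m$.

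Karvonen, Cirak and Girolami~\cite{KCG} analysed this method for a source prior whose reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^k(\Omega)$.
If the approximate prior mean and covariance have uniform error $O(n_\FE^{-q})$, their Theorem~3 gives
\begin{equation} \label{eq:old}
  \mathbb{E}\big[ \norm{u_t - \widetilde m}_{L^2(\Omega)} \big] \leq C \big( n^{-1/2 + d/(4k)} + n^{3/2} n_\FE^{-q} \big).
\end{equation}
On a fixed mesh this bound deteriorates quickly as $n$ grows.
They note that the first term is suboptimal, and they list noiseless data and recovery of $f_t$ as open problems.
In this article we replace~\eqref{eq:old} with two-sided estimates and address both problems.

\subsection{Contributions}

Under the assumptions of~\eqref{eq:old} we prove that
\begin{equation} \label{eq:new1}
  \mathbb{E}\big[ \norm{u_t - \widetilde m}_{L^2(\Omega)} \big] \leq C \big( n^{-1/2 + d/(4k+8)} + n^{1/2} n_\FE^{-q} \big).
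\end{equation}
For $d \leq 3$, quasi-uniform points and linear elements on a quasi-uniform mesh, we prove that
\begin{equation} \label{eq:new2}
  \sup_{f_t} \mathbb{E}\big[ \norm{u_t - \widetilde m}_{L^2(\Omega)} \big] \asymp n^{-1/2 + d/(4k+8)} + n_\FE^{-2/d},
\end{equation}
where the supremum is over a ball of $H^k(\Omega)$ and no relation between $n$ and $n_\FE$ is imposed.
In more detail:
\begin{itemize}
\item Theorem~\ref{thm:generic} contains~\eqref{eq:new1} and shows that no better bound follows from the uniform error of the prior alone. It allows misspecified smoothness and a discrepancy term, and so sharpens Theorems~1, 3, 4 and~5 of~\cite{KCG} for points whose fill-distance is $O(n^{-1/d})$.
\item Theorem~\ref{thm:fe} concerns Galerkin approximations. The discretisation enters its bound through the ordinary finite element error of $u_t$, with a constant that does not depend on $n$ or the noise level. Theorem~\ref{thm:order} gives the exact order of the error, including~\eqref{eq:new2}.
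\item Theorem~\ref{thm:fe} covers noiseless data if a small nugget is used. Theorem~\ref{thm:noiseless} removes the nugget when $n$ and $n_\FE$ are not comparable. Proposition~\ref{prop:example} shows that, when they are, its order cannot in general be reduced.
\item Theorem~\ref{thm:source} gives error estimates for the posterior mean of the source term.
\end{itemize}
The central tool for the last three items is Proposition~\ref{prop:sampling}.
It says that the RKHS of the discretised prior obeys the same sampling inequality as $H^{k+2}(\Omega)$, uniformly in the mesh size, although its elements may be only piecewise linear.

\subsection{Related work}

Without discretisation, the upper bound given by the first term of~\eqref{eq:new1} is of a known type.
See~\cite{Utreras1988} for smoothing splines and~\cite{VaartZanten2011} for GP regression.
For quasi-uniform points it can be derived from Theorem~2.3 of Chen, Zhang and Zou~\cite{ChenZhangZou}.
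What is new here is the dependence on the discretisation and its sharpness.

Theorem~2.8 of~\cite{ChenZhangZou} is the closest result on finite elements that we know of.
It bounds the error at the data points and recovers the undiscretised rate under two coupling conditions, one being that the squared finite element error is at most of the order of the regularisation parameter.
We need no such condition and bound the error on all of $\Omega$.
Papandreou et al.~\cite{Papandreou2023} estimate Wasserstein distances between exact and discretised statFEM distributions for a fixed set of sensors.
Contraction rates for other finite element priors, with the mesh tied to the sample size, are proved in~\cite{SanzAlonsoYang1,BurmanLu}.

General bounds on the effect of kernel approximation appear in~\cite{Cortes2010,Barnett2023}.
Those in Section~2.1 of~\cite{Barnett2023} multiply the uniform kernel error by $n$ at the data points and by $n^2$ elsewhere.
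Sanz-Alonso and Yang~\cite{SanzAlonsoYang2} study noiseless regression with approximate kernels by combining an approximant from the approximate RKHS with a stability estimate, and our Lemma~\ref{lem:ridge} follows this pattern.
They assume that the approximate RKHS is norm-equivalent to a subspace of a Sobolev space, so the order of their sampling inequality is limited by the smoothness of the basis functions.
The nugget size that we use for noiseless data is the one proposed for exact kernels by Wendland and Rieger~\cite{WendlandRieger2005}.

\section{Statistical finite element methods} \label{sec:statfem}

This section recalls the setting of~\cite{KCG}.
Let $\Omega \subset \R^d$ be a bounded domain, $k > d/2$ an integer, and
\begin{equation*}
  \cL u = - \sum_{i,j=1}^d \partial_i (a_{ij} \partial_j u) + \sum_{i=1}^d b_i \partial_i u + c u
\end{equation*}
a uniformly elliptic operator with $a_{ij} = a_{ji}$.
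The source term is given the prior $\GP(m, K)$.
We write $\cH(R)$ for the RKHS of a kernel $R$ on $\Omega$ and $\norm{\cdot}_R$ for its norm.
Function spaces are over $\Omega$ unless indicated.

\begin{assumption}[Regularity] \label{ass:reg}
The boundary $\partial\Omega$ is $C^{k+2}$, the coefficients of $\cL$ are in $C^{k+1}(\bar\Omega)$, and zero is the only solution of $\cL u = 0$ in $H_0^1$.
Moreover, $\cH(K) = H^k$ with equivalent norms.
\end{assumption}

Let $\cL^{-1}$ be the solution operator of the Dirichlet problem.
The data $Y = (y_1, \ldots, y_n)$ are
\begin{equation*}
  y_i = u_t(x_i) + \varepsilon_i ,
\end{equation*}
where $X = \{x_1, \ldots, x_n\} \subset \Omega$ consists of distinct points and the $\varepsilon_i \sim \mathrm{N}(0, \sigma_\varepsilon^2)$ are independent.
Only the noise is random, and $\sigma_\varepsilon = 0$ is allowed.
Put $\rho = n^{-1/d}$.
We always assume that the fill-distance satisfies
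\begin{equation} \label{eq:fill}
  h_{X,\Omega} = \sup_{x \in \Omega} \min_{i} \abs{x - x_i} \leq C_X \rho
\end{equation}
for a fixed constant $C_X \geq 1$.
The points are \emph{quasi-uniform} if also $\abs{x_i - x_j} \geq \rho / C_X$ for $i \neq j$.

\subsection{Gaussian process inference}

The induced prior for $u_t$ has mean $m_u = \cL^{-1} m$ and covariance $K_u(x,y) = \cL_x^{-1} \cL_y^{-1} K(x,y)$.
For a positive-semidefinite kernel $R$, a number $\lambda > 0$ and $z \in \R^n$, define
\begin{equation} \label{eq:T}
  T_R z(x) = R(x,X)^\intercal \big( R(X,X) + n \lambda I_n \big)^{-1} z .
\end{equation}
Here $R(x,X)$ is the vector with entries $R(x,x_i)$ and $R(X,X)$ is the kernel matrix.
For a function $g$ we write $T_R g$ for $T_R$ applied to $g(X) = (g(x_1), \ldots, g(x_n))$.
For $\lambda = 0$ we take the limit $\lambda \downarrow 0$, which exists because $R(x,X)$ is in the range of $R(X,X)$.

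The exact posterior mean is $m_u + T_{K_u}(Y - m_u(X))$ with $\lambda = \sigma_\varepsilon^2 / n$.
Other values of $\lambda$ correspond to rescaling the prior covariance or to using an artificial nugget $n\lambda$.

\subsection{Finite element methods}

Let $B$ be the bilinear form of $\cL$ and let $V_h \subset H_0^1$, for $h$ in a subset of $(0,1]$, be spaces of Lipschitz functions of dimension $n_\FE \asymp h^{-d}$.
The Galerkin projection $P_h \colon H_0^1 \to V_h$ is defined by $B(P_h u, v) = B(u,v)$ for all $v \in V_h$.
For $0 < \ell \leq 1$ put
\begin{equation*}
  \norm{g}_{[\ell]}^2 = \ell^d \sum_{Q} \norm{g}_{L^\infty(Q \cap \Omega)}^2 ,
\end{equation*}
where $Q$ runs over the cubes of the grid $\ell \mathbb{Z}^d$.

\begin{assumption}[Finite elements] \label{ass:fe}
Let $p \geq 1$ be an integer with $p + 1 > d/2$ and put $\tau = \min\{p+1, k+2\}$.
The following hold with $C$ independent of $h$.
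\begin{itemize}
\item[(a)] $\norm{v}_{[h]} + h \norm{\nabla v}_{[h]} \leq C \norm{v}_{L^2}$ for all $v \in V_h$.
\item[(b)] For every $u \in H^\tau \cap H_0^1$ there is $v \in V_h$ with $\norm{u - v}_{[h]} + h \norm{u - v}_{H^1} \leq C h^\tau \norm{u}_{H^\tau}$.
\item[(c)] $P_h$ is well-defined and $\norm{P_h u}_{H^1} \leq C \norm{u}_{H^1}$ for all $u \in H_0^1$.
\end{itemize}
\end{assumption}

For Lagrange elements of degree $p$ on quasi-uniform triangulations, (a) and (b) are the usual elementwise inverse and interpolation estimates, squared and summed.
See~\cite[Chapter~4]{BrennerScott2008} and, for curved elements at the boundary,~\cite{Bernardi1989}.
Condition (c) holds if $B$ is coercive, and otherwise for small $h$~\cite{Schatz1974}.
The inequality $p + 1 > d/2$ is automatic for $d \leq 3$.

In one lower bound we also assume that the order $p+1$ is exact: for some $u_* \in C_c^\infty(\Omega)$ and all small $h$,
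\begin{equation} \label{eq:saturation}
  \inf_{v \in V_h} \norm{u_* - v}_{L^2} \geq h^{p+1} / C .
\end{equation}
This holds for Lagrange elements that are straight within a fixed ball.
Indeed, let $u_*$ be a monomial of degree $p+1$ on that ball.
By scaling, each of the roughly $h^{-d}$ elements there contributes at least a multiple of $h^{2p+2+d}$ to the squared distance.

\subsection{Finite element posterior}

The statFEM prior is the image of $\GP(m_u, K_u)$ under $P_h$.
Its covariance $K_u^\FE$ is obtained by applying $P_h$ to both arguments of $K_u$.
The posterior means of the response and of the source term are
\begin{align}
  m^\FE &= P_h m_u + T_{K_u^\FE}\big( Y - P_h m_u(X) \big), \label{eq:mFE} \\
  f^\FE(x) &= m(x) + \sum_{i=1}^n \alpha_i \big[ P_h \cL^{-1} K(x, \cdot) \big](x_i), \label{eq:fFE}
\end{align}
where $\alpha = (K_u^\FE(X,X) + n\lambda I_n)^{-1}(Y - P_h m_u(X))$.

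\subsection{The discrepancy term and generic approximations}

An independent discrepancy term $\GP(m_d, K_d)$ may be added to the prior for $u_t$.
To treat both models at once, we denote the exact prior by $\GP(\mu, G)$ and use the following notation.
\begin{itemize}
\item Without a discrepancy term, $\mu = m_u$, $G = K_u$, $s = k+2$ and $\cW^a = H^a \cap H_0^1$.
\item With one, $\mu = m_u + m_d$, $G = K_u + K_d$ and $\cW^a = H^a$. We then assume that $\cH(K_d) = H^s$ with equivalent norms, for an integer $s > d/2$ with $2 \leq s \leq k+2$.
\end{itemize}
The next definition records only the uniform accuracy of a discretisation.

\begin{definition} \label{def:approx}
Let $0 \leq \delta \leq 1$.
A \emph{$\delta$-approximation} of the prior consists of a Borel measurable function $\widetilde\mu$ and a Borel measurable positive-semidefinite kernel $\widetilde G$ such that
\begin{equation*}
  \sup_{x \in \Omega} \abs{\mu(x) - \widetilde\mu(x)} \leq \sqrt{\delta}, \qquad \sup_{x,y \in \Omega} \abs{G(x,y) - \widetilde G(x,y)} \leq \delta .
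\end{equation*}
Its posterior mean is $\widetilde m = \widetilde\mu + T_{\widetilde G}(Y - \widetilde\mu(X))$.
\end{definition}

Assumption~2 of~\cite{KCG} yields a $\delta$-approximation with $\delta = C n_\FE^{-q}$ as soon as this number is at most one.

\section{Main results} \label{sec:results}

This section states the results, which are proved in Section~\ref{sec:proofs}.
The error of an estimator $\widehat u$ is measured by
\begin{equation*}
  \cE(\widehat u) = \mathbb{E}\big[ \norm{u_t - \widehat u}_{L^2}^2 \big]^{1/2}.
\end{equation*}
Any Gaussian element $Z$ of $L^2$ satisfies $\mathbb{E}\norm{Z}^4 \leq 3 (\mathbb{E}\norm{Z}^2)^2$.
By H\"older's inequality, the expected error in~\eqref{eq:old} therefore lies between $\cE / \sqrt{3}$ and $\cE$, so our upper and lower bounds both apply to it.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\Omega$, $\cL$, the exact prior, the smoothness parameters, $C_X$ and the constants in the finite element assumptions.
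They never depend on $n$, $X$, $h$, $\lambda$, $\delta$ or $u_t$.
They depend on $\sigma_\varepsilon$ only when it is said to be fixed.

\subsection{Function spaces}

By Theorems~8 and~9 of~\cite{KCG}, $\cL$ is an isometry from $\cH(K_u)$ onto $\cH(K)$, and in both models
\begin{equation} \label{eq:rkhs}
  \cH(G) = \cW^s, \qquad \norm{\cdot}_G \asymp \norm{\cdot}_{H^s}.
\end{equation}
For vectors and functions we use
\begin{equation*}
  \norm{z}_n^2 = \frac{1}{n} \sum_{i=1}^n z_i^2, \qquad \norm{g}_n = \norm{g(X)}_n, \qquad \norm{g}_*^2 = \norm{g}_{L^2}^2 + \norm{g}_n^2 .
\end{equation*}

\begin{assumption}[True response] \label{ass:truth}
For a real number $\beta > d/2$ with $2 \leq \beta \leq s$, both $u_t$ and $\mu$ are in $\cW^\beta$.
If $\beta < s$, the points are quasi-uniform.
\end{assumption}

Without a discrepancy term, the first condition says that $f_t, m \in H^{\beta - 2}$, and $\beta = s$ is the well-specified case of~\eqref{eq:old}.
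Worst cases are taken over $\cU = \{ u_t \in \cW^\beta : \norm{u_t - \mu}_{H^\beta} \leq 1 \}$.
Assumptions~\ref{ass:reg} and~\ref{ass:truth} and condition~\eqref{eq:fill} are in force in all theorems.

\subsection{Exact and generic approximate posteriors}

The first theorem uses no finite element structure.
The case $\delta = 0$ is the exact posterior.

\begin{theorem} \label{thm:generic}
Fix $\sigma_\varepsilon > 0$, let $\lambda = \sigma_\varepsilon^2 / n$, and put
\begin{equation*}
  r(n, \delta) = n^{-1/2 + d/(4s)} + n^{-\beta/(2s)} + n^{1/2} \delta^{(s+\beta)/(2s)} .
\end{equation*}
\begin{itemize}
\item[\normalfont (i)] For all $n \geq 1$ and every $\delta$-approximation, $\cE(\widetilde m) \lesssim (1 + \norm{u_t - \mu}_{H^\beta}) \, r(n,\delta)$.
\item[\normalfont (ii)] There is $n_0$ such that, for all $n \geq n_0$, every $X$ satisfying~\eqref{eq:fill} and every $\delta \in [0,1]$, some $\delta$-approximation with $\widetilde\mu = \mu$ and continuous $\widetilde G$ has $\sup_{u_t \in \cU} \cE(\widetilde m) \gtrsim r(n,\delta)$.
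\end{itemize}
\end{theorem}
\begin{proof}[\normalfont\textbf{Proof sketch}]
The unit balls of $\cH(G)$ and $\cH(\widetilde G)$ are within distance $O(\sqrt{\delta})$ of each other in $\norm{\cdot}_*$.
This causes an approximation error $\sqrt\delta$ and, separately, a stability factor $\sqrt{\delta/\lambda}$.
For the lower bound we alter a single feature of $G$ so that both losses occur together.
\end{proof}

Setting $\beta = s = k+2$ and $\delta = C n_\FE^{-q}$ gives~\eqref{eq:new1}.
With a discrepancy term, Theorem~5 of~\cite{KCG} has $d/(4\beta)$ in place of $d/(4s)$ and $n^{3/2}\delta$ in place of our last term.

\begin{remark} \label{rem:solver}
Suppose that $\widetilde G$ is obtained by applying a linear map $\widetilde P$ to both arguments of $G$, where $\sup_\Omega \abs{w - \widetilde P w} \leq \eta \norm{w}_G$ for all $w \in \cH(G)$, and that $\sup_\Omega \abs{\mu - \widetilde\mu} \leq \eta \leq 1$.
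Then (i) holds with $\delta = \eta^2$, although the kernel error may be of order $\eta$.
This applies to arbitrary meshes and to solvers that use quadrature.
\end{remark}

\subsection{Finite element posterior}

The kernels in Theorem~\ref{thm:generic}(ii) are chosen adversarially, and standard finite element kernels do much better.
For the rest of this section there is no discrepancy term, so that $s = k+2$, and Assumption~\ref{ass:fe} holds.
The effective resolution of the method is
\begin{equation*}
  L = \max\{ \lambda^{1/(2s)}, h, \rho \} .
\end{equation*}

\begin{theorem} \label{thm:fe}
For all $n$, all $h$, all $\sigma_\varepsilon \geq 0$ and all $\lambda \in [\rho^{2s}, 1]$,
\begin{equation} \label{eq:fe-bound}
  \cE(m^\FE) \lesssim L^\beta \norm{u_t - m_u}_{H^\beta} + \frac{\sigma_\varepsilon}{\sqrt{n L^d}} + \norm{u_t - P_h u_t}_* .
\end{equation}
\end{theorem}
\begin{proof}[\normalfont\textbf{Proof sketch}]
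We show that $\norm{P_h w}_{L^2} \lesssim \norm{P_h w}_n + \rho^s \norm{w}_{H^s}$.
On coarse meshes this follows from the inverse estimate.
On fine meshes the finite element error involves a Sobolev norm of intermediate order, which can be absorbed by interpolation.
The inequality makes~\eqref{eq:T} uniformly bounded from $\norm{\cdot}_n$ to $L^2$.
\end{proof}

The last term of~\eqref{eq:fe-bound} is at most a constant times $\norm{u_t - P_h u_t}_{L^\infty}$.
As $2s > d$, the Bayesian choice $\lambda = \sigma_\varepsilon^2/n$ is admissible for fixed $\sigma_\varepsilon > 0$ and large $n$.

\begin{theorem} \label{thm:order}
Fix $\sigma_\varepsilon > 0$.
Suppose that the points are quasi-uniform and that~\eqref{eq:saturation} holds.
There is $L_0 > 0$ such that, whenever $\lambda \geq \rho^{2s}$ and $L \leq L_0$,
\begin{equation} \label{eq:order}
  \sup_{u_t \in \cU} \cE(m^\FE) \asymp L^\beta + \frac{1}{\sqrt{n L^d}} + h^{p+1} .
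\end{equation}
In particular, if $p = 1$, $\beta = k+2$ and $\lambda = \sigma_\varepsilon^2/n$, then for all sufficiently large $n$ and $n_\FE$,
\begin{equation} \label{eq:order-linear}
  \sup_{u_t \in \cU} \cE(m^\FE) \asymp n^{-1/2 + d/(4k+8)} + n_\FE^{-2/d} .
\end{equation}
\end{theorem}

\begin{remark} \label{rem:mesh}
By~\eqref{eq:order-linear}, linear elements attain the rate of the exact posterior if and only if $n_\FE \gtrsim n^{d/4 - d^2/(8k+16)}$.
For general $p$ and $\beta$, take $\lambda = n^{-2s/(2\beta + d)}$.
Then~\eqref{eq:order} equals the minimax rate $n^{-\beta/(2\beta+d)}$ of~\cite{Stone1982} if and only if $h^{\min\{\beta, p+1\}} \lesssim n^{-\beta/(2\beta+d)}$.
\end{remark}

\subsection{Noiseless observations}

With $\sigma_\varepsilon = 0$, $\beta = k+2$ and $\lambda = \rho^{2s}$, Theorem~\ref{thm:fe} gives
\begin{equation*}
  \norm{u_t - m^\FE}_{L^2} \lesssim \min\{n, n_\FE\}^{-(k+2)/d} \norm{f_t - m}_{H^k} + \norm{u_t - P_h u_t}_{L^\infty} .
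\end{equation*}
This is the finite element version of Theorem~2 of~\cite{KCG} that was left open there.
The nugget can be dropped when $n$ and $n_\FE$ differ by a large enough constant factor.

\begin{theorem} \label{thm:noiseless}
There is a constant $M \geq 1$ such that~\eqref{eq:fe-bound} holds for all $\sigma_\varepsilon \geq 0$ and all $\lambda \in [0,1]$ in each of the following cases:
\begin{itemize}
\item[\normalfont (a)] $h \geq M \rho$;
\item[\normalfont (b)] $h \leq \rho / M$, the points are quasi-uniform, and $\operatorname{dist}(X, \partial\Omega) \geq \rho / C_X$.
\end{itemize}
\end{theorem}

\subsection{Recovery of the source term}

\begin{theorem} \label{thm:source}
If $\max\{h, \rho\}^{2s} \leq \lambda \leq 1$, then for all $\sigma_\varepsilon \geq 0$,
\begin{equation*}
  \mathbb{E}\big[ \norm{f_t - f^\FE}_{L^2}^2 \big]^{1/2} \lesssim L^{-2} \bigg( L^\beta \norm{u_t - m_u}_{H^\beta} + \frac{\sigma_\varepsilon}{\sqrt{n L^d}} + \norm{u_t - P_h u_t}_* \bigg).
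\end{equation*}
\end{theorem}

Take fixed noise, quasi-uniform points, $\lambda = n^{-2s/(2\beta+d)}$ and $h^{\min\{\beta,p+1\}} \leq n^{-\beta/(2\beta+d)}$.
By~\eqref{eq:truth-fe} below, the bound is then $O(n^{-(\beta-2)/(2\beta+d)})$, the usual minimax rate for second derivatives of a regression function~\cite{Stone1982}.

\section{An example} \label{sec:example}

Consider $-u'' = f$ on $\Omega = (0,1)$ with $m = 0$ and linear elements on the uniform mesh of width $h = 1/(n_\FE + 1)$.
Here $P_h$ is nodal interpolation and $q = 2$.
For the Mat\'ern kernel of smoothness $1/2$ we have $k = 1$, and for $f_t \in H^1$ the estimates compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Result & Error estimate & $n_\FE$ that balances the two terms \\
\midrule
Theorem~3 of~\cite{KCG} (for $f_t \in C^1$) & $n^{-1/4} + n^{3/2} n_\FE^{-2}$ & $n^{7/8}$ \\
Theorem~\ref{thm:generic} & $n^{-5/12} + n^{1/2} n_\FE^{-2}$ & $n^{11/24}$ \\
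Theorem~\ref{thm:order} (exact order) & $n^{-5/12} + n_\FE^{-2}$ & $n^{5/24}$ \\
\bottomrule
\end{tabular}
\end{center}

The same equation shows that the regime left out by Theorems~\ref{thm:fe} and~\ref{thm:noiseless}, in which $h \asymp \rho$ and $\lambda = o(\rho^{2s})$, is in fact unstable.

\begin{proposition} \label{prop:example}
In this example let $k \geq 1$, $n_\FE = n$ and $\sigma_\varepsilon = 0$.
\begin{itemize}
\item[\normalfont (i)] If $x_j = (j - 2/3)h$, $f_t \equiv 1$ and $\lambda = 0$, then $\norm{u_t - m^\FE}_{L^2} \gtrsim 2^n n^{-5/2}$ for large $n$.
\item[\normalfont (ii)] If $x_j = (j - 1/2)h$, $\beta = 2$ and $\lambda = o(\rho^{2s})$, then $n^2 \sup_{u_t \in \cU} \cE(m^\FE) \to \infty$ as $n \to \infty$.
\end{itemize}
\end{proposition}

In (ii) the right-hand side of~\eqref{eq:fe-bound} is $O(n^{-2})$ on $\cU$.
Hence the lower limit $\rho^{2s}$ in Theorem~\ref{thm:fe} cannot in general be replaced by anything of smaller order.
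The instability at $n_\FE \asymp n$ resembles the peak at the interpolation threshold in other regression models~\cite{Belkin2019}.

\section{Concluding remarks}

For standard finite elements, collecting more data does not magnify the discretisation error of statFEM.
The mesh only has to resolve the true response to the accuracy that is wanted.
Some questions are not settled here:
\begin{itemize}
\item Theorems~\ref{thm:fe}--\ref{thm:source} use a quasi-uniform mesh and exact integration, and have no discrepancy term. Outside this setting we have only Theorem~\ref{thm:generic} and Remark~\ref{rem:solver}.
\item The parameter $\lambda$ is deterministic, and its minimax choice depends on $\beta$. We have not analysed choices based on the data.
\item All results concern posterior means. Nothing is claimed about the coverage of credible sets.
\end{itemize}

\section{Proofs} \label{sec:proofs}

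We begin with auxiliary results on Sobolev spaces, kernels, sampling inequalities and lower bounds.
Throughout, $\R^n$ carries the norm $\norm{\cdot}_n$ and $T_R$ is regarded as an operator from $\R^n$ to $L^2$.
We write $\sv_j$ for the $j$th singular value and $\norm{\cdot}_\HS$ for the Hilbert--Schmidt norm.
An estimator $\widehat u = \mu_0 + T(Y - \mu_0(X))$ with $T$ linear satisfies
\begin{equation} \label{eq:bv}
  \cE(\widehat u)^2 = \norm{v - T v}_{L^2}^2 + \frac{\sigma_\varepsilon^2}{n} \norm{T}_\HS^2, \qquad v = u_t - \mu_0 .
\end{equation}
For a finite set $Z \subset \Omega$ put $\norm{g}_Z^2 = n^{-1} \sum_{z \in Z} g(z)^2$.
We call $Z$ \emph{separated} if its points are at least $\rho / C_X$ apart.

\subsection{Sobolev spaces and elliptic regularity}

We use the following known results.
\begin{itemize}
\item[(F1)] For $2 \leq a \leq k+2$, both $\cL$ and $\Delta$ are isomorphisms from $H^a \cap H_0^1$ onto $H^{a-2}$. So is the adjoint of $\cL$ for $a = 2$. See~\cite[Sections~6.2 and~6.3]{Evans1998}; non-integer $a$ follows by interpolation.
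\item[(F2)] There is an extension operator $E$ that is bounded from $H^a$ to $H^a(\R^d)$ for all $0 \leq a \leq s$, and $\norm{g}_{H^{a}} \lesssim \norm{g}_{L^2}^{1-a/a'} \norm{g}_{H^{a'}}^{a/a'}$ for $0 < a \leq a' \leq s$~\cite{AdamsFournier}. By Young's inequality, for $0 < a \leq s$ and $\epsilon, \ell > 0$,
\begin{equation} \label{eq:young}
  \ell^a \norm{g}_{H^a} \leq \epsilon \norm{g}_{L^2} + C_\epsilon \ell^s \norm{g}_{H^s} .
\end{equation}
\item[(F3)] If $h_{Z,\Omega} \lesssim \rho$, then $\norm{g}_{L^2} \lesssim \norm{g}_Z + \rho^s \norm{g}_{H^s}$ for all $g \in H^s$~\cite[Theorem~4.1]{Arcangeli2007}.
\item[(F4)] For $s \geq a > a' \geq 0$, the embedding $H^a \to H^{a'}$ has $\sv_j \lesssim j^{-(a-a')/d}$. The unit ball of $H^s$ can be covered by $2^{j-1}$ balls of $L^\infty$ of radius $O(j^{-s/d})$. See~\cite[Section~3.3]{EdmundsTriebel1996}.
\item[(F5)] There are $h_0, C > 0$ with the following property. If $h_{Z,\Omega} \leq h_0$ and $x \in \Omega$, there are weights $\omega_z$ such that $\sum_{z \in Z} \omega_z \pi(z) = \pi(x)$ for all polynomials $\pi$ of degree less than $s$, $\sum_z \abs{\omega_z} \leq C$, and $\omega_z = 0$ when $\abs{x - z} > C h_{Z,\Omega}$~\cite[Theorem~3.14]{Wendland2005}.
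\end{itemize}

Let $0 < \ell \leq 1$ and $d/2 < a \leq s$.
Applying the scaled Sobolev embedding to $Eg$ on each cube and summing gives
\begin{equation} \label{eq:amalgam1}
  \norm{g}_{L^2} \leq \norm{g}_{[\ell]} \lesssim \norm{g}_{L^2} + \ell^a \norm{g}_{H^a} .
\end{equation}
A cube of side $\ell$ contains $O((1 + \ell/\rho)^d)$ points of a separated set $Z$.
Hence, for continuous $g$,
\begin{equation} \label{eq:amalgam2}
  \norm{g}_Z \lesssim (1 + \rho/\ell)^{d/2} \norm{g}_{[\ell]} .
\end{equation}

The first lemma smooths a function while keeping its boundary condition.

\begin{lemma} \label{lem:smooth}
Let $2 \leq a \leq s$, $0 < \ell \leq 1$ and $u \in \cW^a$.
There is $w \in \cW^s$ such that
\begin{equation*}
  \norm{u - w}_{H^{a'}} \lesssim \ell^{a - a'} \norm{u}_{H^a} \quad (0 \leq a' \leq a), \qquad \norm{w}_{H^{a'}} \lesssim \ell^{a - a'} \norm{u}_{H^a} \quad (a \leq a' \leq s).
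\end{equation*}
If $a > d/2$, then also $\norm{u - w}_{[\ell]} \lesssim \ell^a \norm{u}_{H^a}$.
\end{lemma}
\begin{proof}
The last claim follows from the first and~\eqref{eq:amalgam1}.
Normalise $\norm{u}_{H^a} = 1$ and let $w_0$ be obtained from $Eu$ by deleting all frequencies larger than $1/\ell$.
By Plancherel's theorem $w_0$ satisfies both estimates, which settles the case $\cW^a = H^a$.

In the other case let $w_1 \in H_0^1$ solve $\Delta w_1 = \Delta w_0$.
By (F1), $\norm{w_1}_{H^{a'}} \lesssim \ell^{a-a'}$ for $a \leq a' \leq s$.
Testing $\Delta(u - w_1) = \Delta(u - w_0)$ with $u - w_1$ gives $\norm{\nabla(u - w_1)}_{L^2} \leq \norm{\nabla(u - w_0)}_{L^2} \lesssim \ell^{a-1}$.
Let $w_2$ be the orthogonal projection of $u - w_1$ onto the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\ell^{-2}$.
This span is invariant under $\Delta$, so repeated use of (F1) and interpolation give
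\begin{equation*}
  \norm{w_2}_{H^{a'}} \lesssim \ell^{1 - a'} \norm{\nabla w_2}_{L^2} \lesssim \ell^{a - a'} \qquad (1 \leq a' \leq s).
\end{equation*}
Thus $w = w_1 + w_2$ satisfies the second estimate and $\norm{u - w}_{H^a} \lesssim 1$.
Moreover, $\norm{u - w}_{L^2} \leq \ell \norm{\nabla(u - w_1)}_{L^2} \lesssim \ell^a$.
The first estimate follows from (F2).
\end{proof}

\begin{lemma} \label{lem:weights}
Let $\rho \leq \ell \leq 1$ and $x \in \Omega$.
There is $\omega \in \R^n$ such that $\sum_i \abs{\omega_i} \lesssim 1$, $\sum_i \omega_i^2 \lesssim (n \ell^d)^{-1}$, and
\begin{equation*}
  \abs{g(x) - \omega^\intercal g(X)} \lesssim \ell^{s - d/2} \norm{g}_{H^s} \quad \text{for all } g \in H^s .
\end{equation*}
\end{lemma}
\begin{proof}
Put $t = 4 C_X \ell \geq 4 h_{X,\Omega}$.
If $3t > h_0$, take $\omega = 0$ and use the Sobolev embedding.
Otherwise let $\{z_j\} \subset \Omega$ be a maximal set with mutual distances at least $2t$.
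The open balls $B(z_j, t)$ are disjoint.
The set $\Omega \cap B(z_j, t/2)$ has volume $\gtrsim t^d$ and is covered by the closed balls of radius $h_{X,\Omega}$ around the points of $X \cap B(z_j,t)$.
So there is an integer $I \gtrsim n \ell^d$ such that every $B(z_j,t)$ contains at least $I$ points of $X$.

Choose $I$ disjoint subsets of $X$, each having one point in every ball.
Each has fill-distance at most $3t$.
Let $\omega$ be the average of the $I$ weight vectors given by (F5).
These have disjoint supports, so $\sum_i \abs{\omega_i} \leq C$ and $\sum_i \omega_i^2 \leq C^2 / I$.
The vector $\omega$ reproduces polynomials of degree less than $s$ and is supported within distance $3Ct$ of $x$.
By the Bramble--Hilbert lemma, such a polynomial approximates $Eg$ on that ball with uniform error $O(t^{s-d/2} \norm{g}_{H^s})$.
\end{proof}

\subsection{Transformed and perturbed reproducing kernel Hilbert spaces}

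Suppose that $R(x,y) = \langle \varphi_x, \varphi_y \rangle_H$ for vectors $\varphi_x$ in a Hilbert space $H$, and put $\Phi w(x) = \langle w, \varphi_x \rangle_H$.
We say that $(H, \Phi)$ \emph{represents} $R$.
For example, $(\cH(R), \mathrm{id})$ represents $R$ and $(\cH(K_u), P_h)$ represents $K_u^\FE$.
For $\lambda > 0$ let $Sz \in H$ be the minimiser of
\begin{equation*}
  F_z(w) = \norm{z - \Phi w(X)}_n^2 + \lambda \norm{w}_H^2 .
\end{equation*}
The normal equations give $Sz = \sum_i \alpha_i \varphi_{x_i}$ with $\alpha = (R(X,X) + n\lambda I_n)^{-1} z$, so that $T_R = \Phi S$.
Put
\begin{equation*}
  N(w)^2 = \norm{\Phi w}_n^2 + \lambda \norm{w}_H^2 .
\end{equation*}
Expanding $F_z$ about its minimiser gives $F_z(w) = F_z(Sz) + N(w - Sz)^2$.
Therefore
\begin{equation} \label{eq:energy}
  N(w - Sz) \leq \norm{z - \Phi w(X)}_n + \sqrt{\lambda} \norm{w}_H \quad \text{for all } w \in H, \qquad N(Sz) \leq \norm{z}_n .
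\end{equation}

\begin{lemma} \label{lem:ridge}
Suppose that $\norm{\Phi w}_{L^2} \leq A \, N(w)$ for all $w \in H$, where $A \geq 1$.
Then, for every bounded measurable $v$ and every $w \in H$,
\begin{equation*}
  \norm{v - T_R v}_{L^2} \leq 2A \big( \norm{v - \Phi w}_* + \sqrt{\lambda} \norm{w}_H \big), \qquad \sv_j(T_R) \leq \min\{ A, \lambda^{-1/2} \sv_j(\Phi \colon H \to L^2) \} .
\end{equation*}
\end{lemma}
\begin{proof}
Write $v - T_R v = (v - \Phi w) + \Phi(w - S v(X))$ and use the first part of~\eqref{eq:energy}.
The second part gives $\norm{T_R} \leq A$ and $\norm{S} \leq \lambda^{-1/2}$.
\end{proof}

The proof of the next lemma is the factorisation argument of Douglas~\cite{Douglas1966}.

\begin{lemma} \label{lem:transfer}
Let $R_1$ and $R_2$ be bounded measurable positive-semidefinite kernels with $\sup \abs{R_1 - R_2} \leq \delta$.
For every $g_1 \in \cH(R_1)$ there is $g_2 \in \cH(R_2)$ such that $\norm{g_2}_{R_2} \leq \norm{g_1}_{R_1}$ and $\norm{g_1 - g_2}_* \lesssim \sqrt{\delta} \norm{g_1}_{R_1}$.
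\end{lemma}
\begin{proof}
Let $\nu$ be the sum of the Lebesgue measure on $\Omega$ and the uniform probability measure on $X$.
It has mass $\kappa = \abs{\Omega} + 1$, and the norm of $L^2(\nu)$ is $\norm{\cdot}_*$.
Let $\iota_i \colon \cH(R_i) \to L^2(\nu)$ be the natural maps.
Since $\norm{\iota_i^* \phi}_{R_i}^2 = \iint R_i(x,y) \phi(x) \phi(y) \, d\nu(x) \, d\nu(y)$, we have
\begin{equation*}
  \norm{\iota_1^* \phi}_{R_1}^2 \leq \norm{\iota_2^* \phi}_{R_2}^2 + \kappa \delta \norm{\phi}_*^2 \quad \text{for all } \phi \in L^2(\nu).
\end{equation*}
Thus $(\iota_2^* \phi, \sqrt{\kappa\delta} \, \phi) \mapsto \langle g_1, \iota_1^* \phi \rangle_{R_1}$ is a well-defined functional of norm at most $\norm{g_1}_{R_1}$ on a subspace of $\cH(R_2) \oplus L^2(\nu)$.
It is represented by a pair $(g_2, e)$ of at most that norm.
This means that $\iota_1 g_1 = \iota_2 g_2 + \sqrt{\kappa\delta} \, e$.
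\end{proof}

\subsection{Sampling inequalities for finite elements}

In this subsection there is no discrepancy term and Assumption~\ref{ass:fe} holds.
Note that $2 \leq \tau \leq s$ and $\tau > d/2$.

\begin{lemma} \label{lem:fe}
Let $2 \leq a \leq \tau$ and $u \in \cW^a$.
Then $\norm{u - P_h u}_{L^2} \lesssim h^a \norm{u}_{H^a}$.
If $a > d/2$ and $Z$ is separated, then
\begin{equation*}
  \norm{u - P_h u}_Z \lesssim (1 + \rho/h)^{d/2} h^a \norm{u}_{H^a} \lesssim \max\{h, \rho\}^a \norm{u}_{H^a} .
\end{equation*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:smooth} with $\ell = h$, and then Assumption~\ref{ass:fe}(b) to the resulting $w$.
This gives $v \in V_h$ with $\norm{u - v}_{H^1} \lesssim h^{a-1} \norm{u}_{H^a}$ and, if $a > d/2$, $\norm{u - v}_{[h]} \lesssim h^a \norm{u}_{H^a}$.
By Assumption~\ref{ass:fe}(c), the error $e = u - P_h u = (\mathrm{id} - P_h)(u - v)$ has $\norm{e}_{H^1} \lesssim h^{a-1} \norm{u}_{H^a}$.

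Let $\phi \in \cW^2$ solve the adjoint problem with source $e$, and let $\chi \in V_h$ be its approximant for $a = 2$.
Then $\norm{e}_{L^2}^2 = B(e, \phi - \chi) \lesssim h \norm{e}_{H^1} \norm{e}_{L^2}$, which is the first claim.
Assumption~\ref{ass:fe}(a) now gives $\norm{e}_{[h]} \lesssim \norm{u - v}_{[h]} + \norm{v - P_h u}_{L^2} \lesssim h^a \norm{u}_{H^a}$.
The second claim follows from~\eqref{eq:amalgam2}.
\end{proof}

\begin{proposition} \label{prop:sampling}
For all $h$, all $X$ satisfying~\eqref{eq:fill} and all $w \in \cW^s$,
\begin{equation} \label{eq:fe-sampling}
  \norm{P_h w}_{L^2} \lesssim \norm{P_h w}_n + \rho^s \norm{w}_{H^s} .
\end{equation}
There is a constant $M_0$ such that the last term can be omitted if $h \geq M_0 \rho$.
\end{proposition}
\begin{proof}
For coarse meshes we use a norming set argument in the manner of~\cite{Jetter1999}.
Let $h \geq C_X \rho$ and $v \in V_h$.
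The extension of $v$ by zero is Lipschitz on $\R^d$.
For $x \in \Omega$ let $\xi(x)$ be the first point of $X$ that is nearest to $x$.
Then $\abs{v(x) - v(\xi(x))}$ is at most $C_X \rho$ times the essential supremum of $\abs{\nabla v}$ over the grid cube of side $h$ containing $x$ and its neighbours.
Each set $\{ \xi = x_i \}$ has volume $O(1/n)$.
By Assumption~\ref{ass:fe}(a),
\begin{equation*}
  \norm{v}_{L^2} \lesssim \norm{v}_n + \rho \norm{\nabla v}_{[h]} \lesssim \norm{v}_n + (\rho/h) \norm{v}_{L^2} .
\end{equation*}
If $h \geq M_0 \rho$ for a large enough $M_0 \geq C_X$, the last term is absorbed and $\norm{v}_{L^2} \lesssim \norm{v}_n$.

Now let $h < M_0 \rho$.
Choose a maximal separated subset $Z$ of $X$.
Then $h_{Z,\Omega} \leq (C_X + 1)\rho$ and $\norm{\cdot}_Z \leq \norm{\cdot}_n$.
Lemma~\ref{lem:fe} gives
\begin{equation} \label{eq:fine}
  \norm{w - P_h w}_{L^2} + \norm{w - P_h w}_Z \lesssim \rho^\tau \norm{w}_{H^\tau} .
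\end{equation}
Applying (F3) to the smooth function $w$, we get
\begin{equation*}
  \norm{w}_{L^2} \lesssim \norm{P_h w}_n + \rho^\tau \norm{w}_{H^\tau} + \rho^s \norm{w}_{H^s} .
\end{equation*}
Bound the middle term by~\eqref{eq:young} with $\epsilon$ small and absorb $\epsilon \norm{w}_{L^2}$ into the left-hand side.
This yields $\norm{w}_{L^2} \lesssim \norm{P_h w}_n + \rho^s \norm{w}_{H^s}$.
Finally, \eqref{eq:fine} and~\eqref{eq:young} give $\norm{P_h w}_{L^2} \lesssim \norm{w}_{L^2} + \rho^s \norm{w}_{H^s}$.
\end{proof}

\subsection{Lower bounds for linear estimators}

Fix a smooth bump function that equals one near the origin.
For each $J \geq 1$, dilating, translating and normalising it gives $\psi_1, \ldots, \psi_J \in C_c^\infty(\Omega)$ with disjoint supports such that
\begin{equation} \label{eq:bumps}
  \norm{\psi_j}_{L^2} = 1, \qquad \norm{\psi_j}_{L^\infty}^2 \lesssim J, \qquad \Big\lVert \sum_j \zeta_j \psi_j \Big\rVert_{H^a}^2 \lesssim J^{2a/d} \sum_j \zeta_j^2 \quad (0 \leq a \leq s),
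\end{equation}
and $\psi_j^2 \gtrsim J$ on a ball of radius $\asymp J^{-1/d}$.
The next lemma is an elementary form of the bias--variance trade-off; see~\cite{Derumigny2023} for general results of this kind.

\begin{lemma} \label{lem:tradeoff}
Let $0 < a \leq s$.
Suppose that a linear map $T \colon \R^n \to L^2$ satisfies $\norm{T}_\HS^2 \lesssim \ell^{-d}$ and $\norm{v - Tv}_{L^2} \lesssim \ell^a \norm{v}_{H^a}$ for all $v \in C_c^\infty(\Omega)$.
If $\ell$ is smaller than a suitable constant, then $\norm{T}_\HS^2 \gtrsim \ell^{-d}$, and some $v \in C_c^\infty(\Omega)$ with $\norm{v}_{H^\beta} = 1$ has $\norm{v - Tv}_{L^2} \gtrsim \ell^\beta$.
\end{lemma}
\begin{proof}
The vectors $\psi_j(X)$ are orthogonal and $\sum_j \norm{\psi_j}_n^2 \leq \max_j \norm{\psi_j}_{L^\infty}^2 \lesssim J$.
By the Cauchy--Schwarz inequality, $\sum_j \norm{T\psi_j}_{L^2} \lesssim \sqrt{J} \norm{T}_\HS$.
Hence
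\begin{equation} \label{eq:tradeoff}
  \max_j \norm{\psi_j - T\psi_j}_{L^2} \geq 1 - C J^{-1/2} \norm{T}_\HS .
\end{equation}
Let $C'$ be a large constant.
For $J = \lfloor \ell^{-d} / C' \rfloor \geq 1$, the left-hand side is at most $1/2$ by~\eqref{eq:bumps}, which gives the first claim.
For $J = \lceil C' \ell^{-d} \rceil$, the right-hand side is at least $1/2$ and $\norm{\psi_j}_{H^\beta} \lesssim \ell^{-\beta}$, which gives the second.
\end{proof}

We also need an instance of the classical comparison between Bernstein and entropy numbers.

\begin{lemma} \label{lem:flat}
Every subspace $W \subset \cH(G)$ of dimension $D \geq 1$ contains $u$ with $\norm{u}_G = 1$ and $\norm{u}_{L^\infty} \lesssim D^{-s/d}$.
\end{lemma}
\begin{proof}
By comparison of volumes, the unit ball of $W$ contains $2^D$ points with mutual distances at least $1/2$.
By (F4) and~\eqref{eq:rkhs}, two of them lie in the same $L^\infty$-ball of radius $O(D^{-s/d})$.
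Normalise their difference.
\end{proof}

\subsection{Proofs of main results}

We write $u_0 = u_t - \mu$ and $\ell = \lambda^{1/(2s)}$.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:generic}(i)}]
For bounded $n$ the claim follows directly from~\eqref{eq:T}, because $\widetilde G$ is uniformly bounded and $n\lambda = \sigma_\varepsilon^2$.
As $2s > d$, we may therefore assume that $\rho \leq \ell \leq 1$.
Write $T = T_{\widetilde G}$.

\emph{Bias.}
Given $g \in \cH(\widetilde G)$, apply (F3) to the element of $\cH(G)$ provided by Lemma~\ref{lem:transfer}.
This gives
\begin{equation*}
  \norm{g}_{L^2} \lesssim \norm{g}_n + (\rho^s + \sqrt\delta) \norm{g}_{\widetilde G} .
\end{equation*}
So Lemma~\ref{lem:ridge} applies to $(\cH(\widetilde G), \mathrm{id})$ with $A \lesssim 1 + \sqrt{\delta/\lambda}$.
Put $t = \max\{\lambda, \delta\}^{1/(2s)} \in [\rho, 1]$.
There is $w \in \cW^s$ with
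\begin{equation*}
  \norm{u_0 - w}_* + t^s \norm{w}_G \lesssim t^\beta \norm{u_0}_{H^\beta} .
\end{equation*}
Indeed, take $w = u_0$ if $\beta = s$, and use Lemma~\ref{lem:smooth} and~\eqref{eq:amalgam2} otherwise.
Lemma~\ref{lem:transfer} gives $g \in \cH(\widetilde G)$ with $\norm{g}_{\widetilde G} \leq \norm{w}_G$ and $\norm{w - g}_* \lesssim t^s \norm{w}_G$.
Also $\norm{\mu - \widetilde\mu}_* \lesssim \sqrt\delta \leq t^\beta$.
For $v = u_t - \widetilde\mu$, Lemma~\ref{lem:ridge} with the approximant $g$ yields
\begin{equation} \label{eq:generic-bias}
  \frac{\norm{v - Tv}_{L^2}}{1 + \norm{u_0}_{H^\beta}} \lesssim \big(1 + \sqrt{\delta/\lambda}\big) \, t^\beta \lesssim \lambda^{\beta/(2s)} + \lambda^{-1/2} \delta^{(s+\beta)/(2s)} .
\end{equation}

\emph{Variance.}
Fix $x \in \Omega$.
For a kernel $R$ and $\omega \in \R^n$ put
\begin{equation*}
  Q_R(\omega) = R(x,x) - 2 \omega^\intercal R(x,X) + \omega^\intercal R(X,X) \omega = \sup_{\norm{g}_R \leq 1} \abs{g(x) - \omega^\intercal g(X)}^2 .
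\end{equation*}
We have $Tz(x) = \omega(x)^\intercal z$, where $\omega(x)$ minimises $Q_{\widetilde G}(\omega) + n\lambda \sum_i \omega_i^2$.
Moreover,
\begin{equation} \label{eq:Q}
  Q_{\widetilde G}(\omega)^{1/2} \leq Q_G(\omega)^{1/2} + \sqrt\delta \Big( 1 + \sum_i \abs{\omega_i} \Big).
\end{equation}
Comparing $\omega(x)$ with the weights of Lemma~\ref{lem:weights} gives $n\lambda \sum_i \omega_i(x)^2 \lesssim \ell^{2s-d} + \delta + \lambda \ell^{-d}$.
Therefore
\begin{equation} \label{eq:generic-var}
  \norm{T}_\HS^2 = n \int_\Omega \sum_i \omega_i(x)^2 \, dx \lesssim \ell^{-d} + \delta/\lambda .
\end{equation}
The square root of the variance term in~\eqref{eq:bv} is thus $O(n^{-1/2 + d/(4s)} + \sqrt\delta)$.
Since $\sqrt\delta \leq t^\beta$, the last term is bounded by the right-hand side of~\eqref{eq:generic-bias}.
This proves (i).

The bound on $G - \widetilde G$ was used only through Lemma~\ref{lem:transfer}, inequality~\eqref{eq:Q} and the boundedness of $\widetilde G$.
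In the setting of Remark~\ref{rem:solver}, the unit ball of $\cH(\widetilde G)$ is the image under $\widetilde P$ of that of $\cH(G)$.
All three properties then hold with $\delta = \eta^2$, which proves the remark.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:generic}(ii)}]
It suffices to attain each of the three terms of $r(n,\delta)$ with some $\delta$-approximation.
Let $n$ be large.
For $\widetilde G = G$, Lemma~\ref{lem:ridge} and~\eqref{eq:generic-var} show that Lemma~\ref{lem:tradeoff} applies with $a = s$.
Together with~\eqref{eq:bv}, it gives the first two terms.
If $\delta \leq C_0 \lambda$, the third term is bounded by a multiple of the second.
So assume that $\delta > C_0 \lambda$, where the large constant $C_0$ is chosen below.

\emph{Step 1: a small feature that the other features cannot imitate on $X$.}
By Lemma~\ref{lem:flat} there is an integer $D \asymp \delta^{-d/(2s)}$ such that every $D$-dimensional subspace of $\cH(G)$ contains a unit vector of uniform norm at most $\sqrt{\delta/2}$.
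Consider the functions~\eqref{eq:bumps} with $J = D$.
Since $D \lesssim n^{d/(2s)} = o(n)$, condition~\eqref{eq:fill} implies that the ball on which $\psi_j^2 \gtrsim D$ contains $\gtrsim n/D$ points of $X$.
Hence $\norm{\psi_j}_n \gtrsim 1$.
By~\eqref{eq:bumps} and $D^{-2s/d} \asymp \delta$, there is a constant $c_1 > 0$ such that $\norm{g}_n^2 \geq c_1 \delta \norm{g}_G^2$ on the span of the $\psi_j$.

By the min-max principle, the quadratic form $\norm{\cdot}_n^2$ on $\cH(G)$ has $D$ orthonormal eigenvectors with eigenvalues at least $c_1 \delta$.
Choose $u$ in their span with $\norm{u}_G = 1$ and $\norm{u}_{L^\infty} \leq \sqrt{\delta/2}$.
Then $\norm{g}_n^2 \geq c_1 \delta \langle g, u \rangle_G^2$ for every $g \in \cH(G)$.
Consequently
\begin{equation*}
  \gamma = \min \big\{ \norm{u - g}_n^2 + \lambda \norm{g}_G^2 \, : \, \langle g, u \rangle_G = 0 \big\}
\end{equation*}
satisfies $c_1 \delta \leq \gamma \leq \norm{u}_n^2 \leq \delta$.
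By (F3) and $\rho^s \leq \sqrt\lambda$, the minimiser $g_*$ has $\norm{g_*}_{L^2} \lesssim \norm{g_*}_n + \sqrt\lambda \norm{g_*}_G \lesssim \sqrt\delta$.

\emph{Step 2: the perturbation.}
Put $\theta = \sqrt{\lambda/\gamma}$, which is at most one if $C_0 \geq 1/c_1$.
As $X$ is finite, there is $v \in C_c^\infty(\Omega)$ with
\begin{equation*}
  v(X) = \theta u(X), \qquad \norm{v}_{L^\infty} \leq \sqrt{\delta/2}, \qquad \norm{v}_{L^2}^2 \geq \abs{\Omega} \delta / 4 .
\end{equation*}
Define
\begin{equation*}
  \widetilde G(x,y) = G(x,y) - u(x) u(y) + v(x) v(y).
\end{equation*}
This kernel is continuous and within $\delta$ of $G$.
It is represented by $(\cH(G), \Phi)$, where $\Phi(g + \zeta u) = g + \zeta v$ for $g \perp u$ and $\zeta \in \R$.
In particular, it is positive-semidefinite.

\emph{Step 3: its bias.}
We have $T_{\widetilde G} u = g + \zeta v$, where $g \perp u$ and $\zeta$ minimise
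\begin{equation*}
  \norm{(1 - \zeta\theta) u - g}_n^2 + \lambda \norm{g}_G^2 + \lambda \zeta^2 .
\end{equation*}
For fixed $\zeta$ the minimum is attained at $g = (1 - \zeta\theta) g_*$ and equals $\gamma [ (1 - \zeta\theta)^2 + (\zeta\theta)^2 ]$.
Hence $\zeta\theta = 1/2$ and $T_{\widetilde G} u = (g_* + v/\theta)/2$.
It follows that
\begin{equation*}
  \norm{u - T_{\widetilde G} u}_{L^2} \geq \frac{\norm{v}_{L^2}}{2\theta} - C \sqrt\delta \geq \frac{\sqrt{c_1 \abs{\Omega}}}{4} \frac{\delta}{\sqrt\lambda} - C\sqrt\delta \gtrsim \frac{\delta}{\sqrt\lambda}
\end{equation*}
if $C_0$ is large enough; neither $c_1$ nor $C$ depends on $C_0$.
By (F2), $\norm{u}_{H^\beta} \lesssim \delta^{(s-\beta)/(2s)}$.
So for $u_t = \mu + u / \norm{u}_{H^\beta} \in \cU$ the bias is $\gtrsim \lambda^{-1/2} \delta^{(s+\beta)/(2s)}$, which is the third term.
\end{proof}

In the remaining proofs $T = T_{K_u^\FE}$, and $S$ and $N$ refer to the representation $(\cH(K_u), P_h)$.

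\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:fe}}]
Since $\rho^s \leq \sqrt\lambda$, Proposition~\ref{prop:sampling} shows that Lemma~\ref{lem:ridge} applies with $A \lesssim 1$.

\emph{Bias.}
Let $v = u_t - P_h m_u$.
We claim that some $w \in \cW^s$ satisfies
\begin{equation} \label{eq:approximant}
  \norm{v - P_h w}_* + L^s \norm{w}_{H^s} + L^2 \norm{u_0 - w}_{H^2} \lesssim L^\beta \norm{u_0}_{H^\beta} + \norm{u_t - P_h u_t}_* .
\end{equation}
Note that $v - P_h w = (u_t - P_h u_t) + P_h(u_0 - w)$.
If $\beta = s$, take $w = u_0$.
Otherwise $X$ is separated, and we take $w$ from Lemma~\ref{lem:smooth}, applied to $u_0$ at scale $L$.
With $a = \min\{\beta, \tau\}$, inequality~\eqref{eq:amalgam2} and Lemma~\ref{lem:fe} give
\begin{equation*}
  \norm{P_h(u_0 - w)}_* \lesssim \norm{u_0 - w}_{[L]} + L^a \norm{u_0 - w}_{H^a} \lesssim L^\beta \norm{u_0}_{H^\beta} .
\end{equation*}
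This proves~\eqref{eq:approximant}, using only $\max\{h,\rho\} \leq L \leq 1$.
As $\sqrt\lambda \leq L^s$, Lemma~\ref{lem:ridge} bounds $\norm{v - Tv}_{L^2}$ by the right-hand side of~\eqref{eq:approximant}.

\emph{Variance.}
The map $P_h \colon \cW^s \to L^2$ is the composition of the embedding $\cW^s \to H_0^1$, the uniformly bounded map $P_h$ on $H_0^1$, and the embedding $H_0^1 \to L^2$.
By (F4) and the product inequality for singular values, $\sv_{2j-1}(P_h) \lesssim j^{-(s-1)/d} j^{-1/d} = j^{-s/d}$.
Its rank is at most $n_\FE$.
Lemma~\ref{lem:ridge} and $2s > d$ give
\begin{equation} \label{eq:fe-var}
  \norm{T}_\HS^2 \lesssim \sum_{j \leq n_\FE} \min\{ 1, \lambda^{-1} j^{-2s/d} \} \lesssim \min\{ h^{-d}, \ell^{-d} \} = L^{-d} .
\end{equation}
Now apply~\eqref{eq:bv}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:order}}]
Let $a = \min\{\beta, p+1\}$.
For $u_t \in \cU$, Lemma~\ref{lem:fe} gives
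\begin{equation} \label{eq:truth-fe}
  \norm{u_t - P_h u_t}_* \lesssim h^a + \rho^{d/2} h^{a - d/2} \leq h^a + n^{-1/2} .
\end{equation}
Since $h^a \leq L^\beta + h^{p+1}$ and $L \leq 1$, the upper bound in~\eqref{eq:order} follows from Theorem~\ref{thm:fe}.

The operator $T$ does not depend on the prior mean.
Theorem~\ref{thm:fe} with zero mean, no noise and $\tau$ in place of $\beta$, combined with Lemma~\ref{lem:fe}, gives $\norm{v - Tv}_{L^2} \lesssim L^\tau \norm{v}_{H^\tau}$ for $v \in C_c^\infty(\Omega)$.
By this and~\eqref{eq:fe-var}, Lemma~\ref{lem:tradeoff} applies at scale $L$.
It shows that the variance term in~\eqref{eq:bv} is $\gtrsim (nL^d)^{-1}$.
It also provides $v$ with $m_u \pm v \in \cU$ and $\norm{v - Tv}_{L^2} \gtrsim L^\beta$.
The biases at $m_u + v$ and $m_u - v$ differ by $2(v - Tv)$, so one of them has norm $\gtrsim L^\beta$.
Finally, $m^\FE \in V_h$, and by~\eqref{eq:saturation} one of the functions $m_u \pm u_* / \norm{u_*}_{H^\beta}$ is at distance $\gtrsim h^{p+1}$ from $V_h$.
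This proves~\eqref{eq:order}.

In~\eqref{eq:order-linear} we have $\ell \asymp n^{-1/(2s)}$.
If $h \leq \ell$, then $L = \ell$ and the claim is immediate.
If $h > \ell$, then $L = h$.
As $s - d/2 > 2$, we then have $(nh^d)^{-1/2} \lesssim n^{-1/2 + d/(4s)} \asymp \ell^{s - d/2} \leq h^2$, so the right-hand sides of~\eqref{eq:order} and~\eqref{eq:order-linear} are both of order $h^2$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:noiseless}}]
It suffices to prove the bound uniformly for $0 < \lambda < \rho^{2s}$, since $\lambda = 0$ follows by taking the limit.

In case (a) with $M \geq M_0$, Proposition~\ref{prop:sampling} gives $A \lesssim 1$ for every $\lambda > 0$.
The proof of Theorem~\ref{thm:fe} then applies unchanged, with $L = h$.

In case (b), $L = \rho$.
For $w \in \cW^s$ and $z = P_h w(X)$, inequality~\eqref{eq:energy} gives $\norm{P_h(w - Sz)}_n \leq \rho^s \norm{w}_{K_u}$ and $\norm{w - Sz}_{K_u} \leq \norm{w}_{K_u}$.
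By~\eqref{eq:fe-sampling},
\begin{equation} \label{eq:reproduce}
  \norm{P_h w - T P_h w}_{L^2} \lesssim \rho^s \norm{w}_{H^s} .
\end{equation}
Next we bound $T$.
Let $\psi$ be smooth with compact support in the open ball $B(0, 1/(2C_X))$ and $\psi(0) = 1$.
Put $\Psi z = \sum_i z_i \psi((\cdot - x_i)/\rho)$.
The summands have disjoint supports in $\Omega$, so $\Psi z(X) = z$ and $\norm{\Psi z}_{H^a} \lesssim \rho^{-a} \norm{z}_n$ for $0 \leq a \leq s$.
By Lemma~\ref{lem:fe},
\begin{equation*}
  \norm{z - P_h \Psi z(X)}_n \leq C (h/\rho)^{\tau - d/2} \norm{z}_n \leq \tfrac12 \norm{z}_n
\end{equation*}
if $M$ is large.
Thus $z \mapsto P_h \Psi z(X)$ has an inverse of norm at most two.
Every $z \in \R^n$ is therefore of the form $P_h w(X)$ with $\rho^s \norm{w}_{H^s} \lesssim \norm{z}_n$.
Now~\eqref{eq:fe-sampling} and~\eqref{eq:reproduce} give $\norm{Tz}_{L^2} \lesssim \norm{z}_n$, and hence $\norm{T}_\HS^2 \lesssim n = L^{-d}$.
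For the bias, take $v$ and $w$ as in~\eqref{eq:approximant} and apply these bounds to
\begin{equation*}
  v - Tv = (v - P_h w) - T(v - P_h w) + (P_h w - T P_h w). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:source}}]
Here $L = \ell$.
Since $\cL$ is an isometry from $\cH(K_u)$ onto $\cH(K)$, it maps $\varphi_{x_i}$ to the representer of the functional $f \mapsto P_h \cL^{-1} f(x_i)$.
Thus~\eqref{eq:fFE} reads $f^\FE = m + \cL S(Y - P_h m_u(X))$.

For $g \in \cW^s$, Lemma~\ref{lem:fe} gives $\norm{g}_{L^2} \leq \norm{P_h g}_{L^2} + C L^2 \norm{g}_{H^2}$.
Absorbing the last term by~\eqref{eq:young} and using Proposition~\ref{prop:sampling}, we get $\norm{g}_{L^2} \lesssim N(g)$.
Another use of~\eqref{eq:young} gives
\begin{equation} \label{eq:H2}
  \norm{g}_{H^2} \lesssim L^{-2} N(g).
\end{equation}
With $v$ and $w$ as in~\eqref{eq:approximant}, the bias of $f^\FE$ is $\cL(u_0 - Sv(X))$.
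By~\eqref{eq:energy} and~\eqref{eq:H2}, its $L^2$-norm is at most a constant times
\begin{equation*}
  \norm{u_0 - w}_{H^2} + L^{-2} \big( \norm{v - P_h w}_n + L^s \norm{w}_{H^s} \big),
\end{equation*}
which is bounded as claimed by~\eqref{eq:approximant}.
By~\eqref{eq:energy}, \eqref{eq:H2} and (F4) for the embedding $H^s \to H^2$, the map $\cL S \colon \R^n \to L^2$ has $\sv_j \lesssim \min\{ L^{-2}, L^{-s} j^{-k/d} \}$.
Since $2k > d$, splitting the sum at $j = L^{-d}$ gives $\norm{\cL S}_\HS^2 \lesssim L^{-4-d}$.
The variance of $f^\FE$ is $\sigma_\varepsilon^2 n^{-1} \norm{\cL S}_\HS^2$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prop:example}}]
For $g \in V_h$ write $g_j = g(jh)$, so that $g_0 = 0$ and $\norm{g}_{L^2}^2 \asymp h \sum_j g_j^2$.
Fix $\psi \in C_c^\infty(-1/2, 1/2)$ with $\psi(0) = 1$.
Then $g = P_h w$ for $w = \sum_j g_j \psi(\cdot/h - j)$, and~\eqref{eq:energy} gives
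\begin{equation} \label{eq:residual}
  \norm{g - Tg}_n \lesssim \sqrt\lambda \, h^{-s} \norm{g}_{L^2} \quad \text{for all } g \in V_h \text{ and } \lambda \geq 0 .
\end{equation}

(i) We have $g(x_j) = (2 g_{j-1} + g_j)/3$, so evaluation at $X$ is a bijection from $V_h$ to $\R^n$.
By~\eqref{eq:residual}, $m^\FE$ interpolates $u_t(x) = x(1-x)/2$ at $X$.
Since $(u_t - P_h u_t)(x_j) = h^2/9$, the function $g = m^\FE - P_h u_t$ satisfies $g_j = h^2/3 - 2 g_{j-1}$ for $1 \leq j \leq n$.
Thus $g_j = h^2 (1 - (-2)^j)/9$ and $\norm{g}_{L^2} \gtrsim 2^n h^{5/2}$, whereas $\norm{u_t - P_h u_t}_{L^2} \leq h^2$.

(ii) Fix an integer $J$ and let $n \geq 2J$.
Define $v \in V_h$ by $v_j = (-1)^j \max\{0, \min\{j, 2J - j\}\}$.
The value $v(x_j) = (v_{j-1} + v_j)/2$ has modulus $1/2$ for $j \leq 2J$ and vanishes for $j > 2J$.
Hence $u = \sum_j v(x_j) \psi((\cdot - x_j)/h)$ agrees with $v$ on $X$ and satisfies
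\begin{equation*}
  \norm{u}_{L^2} + h^2 \norm{u}_{H^2} \lesssim \sqrt{Jh} .
\end{equation*}
Let $g = v - Tv = v - Tu$.
By~\eqref{eq:residual} and $\lambda = o(h^{2s})$, we have $\max_j \abs{g(x_j)} \leq \sqrt{n} \norm{g}_n \to 0$.
The recursion $g_j = 2 g(x_j) - g_{j-1}$ shows that $g_1, \ldots, g_J \to 0$.
So $\norm{Tu}_{L^2}^2 \gtrsim h J^3$ for large $n$.
Taking $u_t = u / \norm{u}_{H^2}$, we conclude that $\liminf_n n^2 \sup_{\cU} \cE(m^\FE) \gtrsim J$ for all large $J$, with a constant independent of $J$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AdamsFournier} R.~A. Adams, J.~J.~F. Fournier, Sobolev Spaces, 2nd edition, Academic Press, 2003.

\bibitem{Arcangeli2007} R.~Arcang\'eli, M.~C. L\'opez de Silanes, J.~J. Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, Numerische Mathematik 107 (2007) 181--211.

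\bibitem{Barnett2023} A.~Barnett, P.~Greengard, M.~Rachh, Uniform approximation of common Gaussian process kernels using equispaced Fourier grids, arXiv:2305.11065.

\bibitem{Belkin2019} M.~Belkin, D.~Hsu, S.~Ma, S.~Mandal, Reconciling modern machine-learning practice and the classical bias--variance trade-off, Proceedings of the National Academy of Sciences 116 (2019) 15849--15854.

\bibitem{Bernardi1989} C.~Bernardi, Optimal finite-element interpolation on curved domains, SIAM Journal on Numerical Analysis 26 (1989) 1212--1240.

\bibitem{BrennerScott2008} S.~C. Brenner, L.~R. Scott, The Mathematical Theory of Finite Element Methods, Springer, 2008.

\bibitem{BurmanLu} E.~Burman, M.~Lu, Posterior contraction rates of computational methods for Bayesian data assimilation, arXiv:2506.14685.

\bibitem{ChenZhangZou} Z.~Chen, W.~Zhang, J.~Zou, Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems, arXiv:2104.02352.

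\bibitem{Cortes2010} C.~Cortes, M.~Mohri, A.~Talwalkar, On the impact of kernel approximation on learning accuracy, in: Proceedings of the 13th International Conference on Artificial Intelligence and Statistics, 2010, pp. 113--120.

\bibitem{Derumigny2023} A.~Derumigny, J.~Schmidt-Hieber, On lower bounds for the bias-variance trade-off, The Annals of Statistics 51 (2023) 1510--1533.

\bibitem{Douglas1966} R.~G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proceedings of the American Mathematical Society 17 (1966) 413--415.

\bibitem{EdmundsTriebel1996} D.~Edmunds, H.~Triebel, Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.

\bibitem{Evans1998} L.~C. Evans, Partial Differential Equations, American Mathematical Society, 1998.

\bibitem{Girolami2021} M.~Girolami, E.~Febrianto, G.~Yin, F.~Cirak, The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions, Computer Methods in Applied Mechanics and Engineering 375 (2021) 113533.

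\bibitem{Jetter1999} K.~Jetter, J.~St\"ockler, J.~D. Ward, Error estimates for scattered data interpolation on spheres, Mathematics of Computation 68 (1999) 733--747.

\bibitem{KCG} T.~Karvonen, F.~Cirak, M.~Girolami, Error analysis for a statistical finite element method, arXiv:2201.07543.

\bibitem{Papandreou2023} Y.~Papandreou, J.~Cockayne, M.~Girolami, A.~B. Duncan, Theoretical guarantees for the statistical finite element method, SIAM/ASA Journal on Uncertainty Quantification 11 (2023) 1278--1307.

\bibitem{SanzAlonsoYang1} D.~Sanz-Alonso, R.~Yang, Finite element representations of Gaussian processes: Balancing numerical and statistical accuracy, arXiv:2109.02777.

\bibitem{SanzAlonsoYang2} D.~Sanz-Alonso, R.~Yang, Gaussian process regression under computational and epistemic misspecification, arXiv:2312.09225.

\bibitem{Schatz1974} A.~H. Schatz, An observation concerning Ritz--Galerkin methods with indefinite bilinear forms, Mathematics of Computation 28 (1974) 959--962.

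\bibitem{Stone1982} C.~J. Stone, Optimal global rates of convergence for nonparametric regression, The Annals of Statistics 10 (1982) 1040--1053.

\bibitem{Utreras1988} F.~I. Utreras, Convergence rates for multivariate smoothing spline functions, Journal of Approximation Theory 52 (1988) 1--27.

\bibitem{VaartZanten2011} A.~van der Vaart, H.~van Zanten, Information rates of nonparametric Gaussian process methods, Journal of Machine Learning Research 12 (2011) 2095--2119.

\bibitem{Wendland2005} H.~Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

\bibitem{WendlandRieger2005} H.~Wendland, C.~Rieger, Approximate interpolation with applications to selecting smoothing parameters, Numerische Mathematik 101 (2005) 729--748.

\end{thebibliography}

\end{document}
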